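# A Short Proof of Continuity and Adjacency for Lexicographically Perturbed Multiparametric Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jones, Kerrigan and Maciejowski showed that lexicographic perturbation resolves degeneracy in a multiparametric linear program with the parameter in the cost. The perturbed problem selects a unique optimal basis and a continuous dual solution, its regions meet facet-to-facet and form a connected graph, and one auxiliary linear program finds the region beyond a given facet. This paper gives a short, self-contained proof of these statements under their assumptions: a lex-feasible basis exists and the set of dual feasible parameters is full-dimensional. A sign in the auxiliary program is corrected. The key observation is that, on the columns that are tied along a facet, the reduced cost depends on the parameter through a single scalar. The resulting identity replaces the infinitesimal step across the facet, and the same observation yields connectivity with no general position argument.

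*Key words:* Parametric Programming, Degeneracy, Lexicographic Perturbation

## 1 Introduction

The solution of a multiparametric linear program (mpLP) is a list of bases, together with the polyhedral region of parameters in which each is optimal [5]. In control applications the dual optimiser is the input to the plant, and so it should be single-valued and continuous. For a degenerate problem, an arbitrary choice among the optimal bases guarantees neither property.

Jones, Kerrigan and Maciejowski [6] make the choice by perturbing both the cost and the right-hand side lexicographically, following [2,4]. Suppose that a lex-feasible basis exists and that the set $\Theta$ of dual feasible parameters is full-dimensional. Their result then has three parts.

1. The regions partition $\Theta$, the selected basis is optimal for the unperturbed problem, the dual solution is continuous, and the closures of the full-dimensional regions meet facet-to-facet [6, Proposition 14, Theorem 16, Corollary 20].
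2. One linear program either gives the region beyond a facet or shows that the facet is on the boundary of $\Theta$. In the non-degenerate case this takes one pivot [6, Theorem 17, Corollary 18].
3. The adjacency graph of the full-dimensional regions is connected [6, Theorem 22].

The proof in [6] rests on perturbation theorems quoted from [9]. For the second part, which is the central one, it takes a small step $\gamma$ out of a facet, applies the continuity theorem to the basis found there, and rescales the cost perturbation by $1/\gamma$. For the third it moves a line into general position.

Other approaches are geometric. Walkup and Wets [12] obtain a continuous optimiser by lifting a projection of a polyhedron, and the regions can also be read from a normal fan, as in [8]. These arguments describe the subdivision, but a further argument is needed to show that the auxiliary program returns the right basis. The method of [6] is extended to complementarity problems in [1], where the regions need not meet facet-to-facet, and is applied to polyhedral projection in [13].

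In this paper all three parts are proved by linear algebra on the reduced cost. The main simplification is identity (9), which gives the reduced cost of every candidate neighbour at every parameter. It shows that the optimality conditions of the auxiliary program are, row for row, those of the mpLP on the tied columns anywhere beyond the facet. No step length then has to be compared with the perturbation, and no neighbour has to be assumed to exist. The proof does not invoke strong duality, termination of the lexicographic simplex method, normal fans or general position.

Several ingredients are known. Lemmas 4 and 5 are forms of complementary slackness and of the simplex step, and we prove them in full. Continuity follows from primal non-degeneracy, as it does in [6]. The descent argument in Section 4.2 is the idea behind Edelsbrunner's acyclicity theorem [3] and is related to the reverse search of [7]. Low-rank changes between neighbouring regions have been exploited for quadratic programs in [10].

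We repair two slips in the accepted manuscript of [6], whose numbering we follow. The cost of its auxiliary program has the wrong sign (Remark 8), and its formula for the closure of a region requires the region to be non-empty. Sections 2 and 3 treat a fixed cost, Section 4 proves the three parts in order, and Section 5 gives an example.

### Notation

We write $A_{\bullet I}$ and $A_{I\bullet}$ for the columns and rows of $A$ indexed by $I$, and $w_I$ for a subvector. A *face* of a polyhedron $Q$ is a set $Q\cap\{h=0\}$, where $h$ is affine and non-negative on $Q$. A *facet* is a face of dimension $\dim Q-1$. Apart from basic properties of convex sets, we use one fact about polyhedra [11, Section 8.4]: if a system of linear inequalities defines a full-dimensional polyhedron, then each facet is defined by one of the inequalities, and each point outside the polyhedron violates a facet-defining one.

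## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $E\in\mathbb R^{n\times d}$. The problem studied in [6] is

$$\min_z\ \{(c+E\theta+\delta)^Tz \mid Az=b+\epsilon,\ z\ge0\},\tag{1}$$

where $\epsilon$ and $\delta$ are vectors of the form $(t,t^2,t^3,\dots)$ with $t>0$ arbitrarily small. Setting $\epsilon=0$ and $\delta=0$ gives the unperturbed problem.

A *basis* is a set $B$ of $m$ indices for which $\beta\triangleq A_{\bullet B}^{-1}$ exists. Its reduced cost matrix $\kappa\in\mathbb R^{n\times n}$ is defined by

$$\kappa w\triangleq w-A^T\beta^Tw_B .$$

Throughout, primed symbols refer to a second basis $B'$. The vector $\kappa w$ is the only one that vanishes on $B$ and differs from $w$ by an element of the range of $A^T$. Therefore

$$\kappa'\kappa=\kappa',\qquad \kappa'w=w\ \text{ if } w_{B'}=0,\qquad w^Tr=(\kappa w)^Tr\ \text{ if } Ar=0.\tag{2}$$

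The rows of $\kappa$ indexed by $B$ are zero. For $i\notin B$, the vector $r=\kappa_{i\bullet}^T$ has $r_i=1$ and $r_B=-\beta A_{\bullet i}$, is zero elsewhere, and satisfies $Ar=0$.

A row $(p_0,\dots,p_k)$ is *lex-positive* if it is non-zero and its first non-zero entry is positive. Equivalently, $\sum_j p_jt^j>0$ for all small $t>0$. Any finite number of lexicographic signs can thus be realised by a single real $t$.

**Definition 1** *A basis $B$ is* lex-feasible *if all rows of $[\beta b\ \ \beta]$ are lex-positive. It is* lex-optimal *for a cost $w$ if, in addition, row $i$ of $[\kappa w\ \ \kappa]$ is lex-positive for every $i\notin B$.*

These conditions express primal and dual feasibility of $B$ for all small perturbations. The following assumption is made in [6, Section 3.2 and Remark 10], and holds for the rest of the paper.

**Assumption 2** *A lex-feasible basis exists, and the set $\Theta\triangleq\{\theta\mid \exists y,\ A^Ty\le c+E\theta\}$ is full-dimensional.*

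**Remark 3** *Smaller full-dimensional polyhedral parameter sets are also covered. To impose $h^T\theta\le k$, append to $A$ a zero column with cost $k-h^T\theta$.*

No row of any matrix $[\beta b\ \ \beta]$ is zero, and there are finitely many bases. We can therefore fix a real $\epsilon$ such that, for every basis, each entry of $\beta(b+\epsilon)$ is non-zero and has the lexicographic sign of its row. Let $x$ be the basic solution of $B$, so that $x_B=\beta(b+\epsilon)$ and $x$ is zero elsewhere. Then

$$B\text{ is lex-feasible}\iff x\ge0\iff x_B>0.\tag{3}$$

For any two bases we have $A(x'-x)=0$ and $(\kappa w)^Tx=0$, and so (2) gives

$$w^T(x'-x)=(\kappa w)^Tx'.\tag{4}$$

## 3 Uniqueness of the Optimal Basis

The first lemma says that two bases that are optimal for the same cost have the same reduced cost. It will give uniqueness, continuity and the facet-to-facet property.

**Lemma 4** *Let $B$ and $B'$ be lex-feasible and let $\kappa w\ge0$. Then $\kappa'w\ge0$ if and only if $(\kappa w)_{B'}=0$, in which case $\kappa'w=\kappa w$.*

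**PROOF.** Adding (4) to the same identity with $B$ and $B'$ exchanged gives $(\kappa w)^Tx'+(\kappa'w)^Tx=0$. If $\kappa'w\ge0$, then both terms are non-negative and hence zero, and $x'_{B'}>0$ forces $(\kappa w)_{B'}=0$. Conversely, if $(\kappa w)_{B'}=0$, then $\kappa'w=\kappa'\kappa w=\kappa w\geq 0$ by (2). $\square$

**Lemma 5** *At most one basis is lex-optimal for a given cost $w$. If none is, then there is a vector $r\ge0$ with $Ar=0$ and $w^Tr<0$.*

**PROOF.** Put $u=w+\delta$, with a real $\delta>0$ so small that, for every basis $B$ and every $i\notin B$, the number $(\kappa u)_i$ is non-zero and has the lexicographic sign of row $i$ of $[\kappa w\ \ \kappa]$. A lex-feasible basis is then lex-optimal if and only if $\kappa u\ge0$. If $B$ and $B'$ are both lex-optimal, Lemma 4 gives $(\kappa u)_{B'}=0$. Since $\kappa u$ vanishes only on $B$, it follows that $B'=B$.

Now suppose that no basis is lex-optimal, and take a lex-feasible $B$ that minimises $u^Tx$. There is an index $e$ with $(\kappa u)_e<0$, and $r=\kappa_{e\bullet}^T$ satisfies $Ar=0$ and $u^Tr<0$. Suppose that $r$ has a negative entry. The largest $\tau$ with $x+\tau r\ge0$ is positive, since $x_B>0$, and $x_l+\tau r_l=0$ for some $l\in B$ with $r_l<0$. Then $(B\cup\{e\})\setminus\{l\}$ is a basis with basic solution $x+\tau r$. It is lex-feasible by (3) and has a smaller cost, which is a contradiction. Hence $r\ge0$ and $w^Tr\le u^Tr<0$. $\square$

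## 4 The Perturbed Parametric Program

The dual solution and the reduced cost of a lex-feasible basis $B$ are the affine functions

$$\lambda(\theta)\triangleq\beta^T(c+E\theta)_B,\qquad s(\theta)\triangleq\kappa(c+E\theta)=c+E\theta-A^T\lambda(\theta).$$

The *region* $R_B$ is the set of $\theta$ such that $B$ is lex-optimal for $c+E\theta$. We also define the polyhedron $Q_B\triangleq\{\theta\mid s(\theta)\ge0\}$, so that $R_B\subseteq Q_B\subseteq\Theta$. The definition of $\Theta$ gives

$$(c+E\theta)^Tr\ge0\quad\text{whenever }\theta\in\Theta,\ r\ge0\text{ and }Ar=0.\tag{5}$$

**Theorem 6** *Under Assumption 2, the following hold for lex-feasible bases $B$ and $B'$.*

*(a) Each $\theta\in\Theta$ lies in exactly one region, and the basis of that region is optimal for the unperturbed problem at $\theta$.*

*(b) The region $R_B$ is convex. If it is non-empty, then its closure is $Q_B$.*

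*(c) The set $Q_B\cap Q_{B'}$ is a face of both polyhedra, and $\lambda=\lambda'$ on it.*

*(d) The function $\lambda^*$ that equals $\lambda$ on each region $R_B$ is continuous on $\Theta$.*

**PROOF.** (a) Existence and uniqueness follow from Lemma 5 and (5). The first columns of the matrices in Definition 1 give $\beta b\ge0$ and $s(\theta)\ge0$, which are the optimality conditions of the unperturbed problem.

(b) The set $R_B$ is obtained from $Q_B$ by making the inequality $s_i\ge0$ strict whenever $-\kappa_{i\bullet}$ is lex-positive. It is therefore convex. The segment from a point of $R_B$ to a point of $Q_B$ lies in $R_B$, except possibly for its last point, which proves the second claim.

(c) Lemma 4 with $w=c+E\theta$ gives

$$Q_B\cap Q_{B'}=\{\theta\in Q_B\mid s_{B'}(\theta)=0\}.\tag{6}$$

This is the face of $Q_B$ defined by $\sum_{i\in B'}s_i$, and by symmetry it is a face of $Q_{B'}$. The lemma also gives $s=s'$ on this set, and so $\lambda=\lambda'$ there because $A^T$ is injective.

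(d) By (a) and (c), $\lambda^*$ is affine on each of the finitely many closed sets $Q_B$, and these cover $\Theta$. $\square$

By (a) and (b), the closures of distinct full-dimensional regions have disjoint interiors. By (c), an intersection of dimension $d-1$ is a facet of both. This is the facet-to-facet property.

### 4.1 Neighbouring Regions

Let $R_B$ be full-dimensional and let $F=Q_B\cap\{s_f=0\}$ be a facet of $Q_B$. Write $g\triangleq s_f$, and let $a\triangleq E^T\kappa_{f\bullet}^T\neq0$ be its gradient. As in [6], let $\Delta$ be the set of indices $i$ for which the function $s_i$ is a non-negative multiple of $g$, and let $\Gamma$ be its complement. We collect the multipliers in a vector $\alpha\ge0$:

$$s_\Delta(\theta)=g(\theta)\,\alpha_\Delta\ \text{ for all }\theta,\qquad \alpha_\Gamma=0.\tag{7}$$

Note that $B\subseteq\Delta$ and $\alpha_f=1$. The auxiliary program is

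$$\min_z\ \{(v+\delta)^Tz\mid Az=b+\epsilon,\ z\ge0,\ z_\Gamma=0\},\qquad v\triangleq-Ea.\tag{8}$$

It is a program on the columns $\Delta$, for which $B$ is lex-feasible, and so Lemma 5 applies to it. If $B'\subseteq\Delta$, then the rows of $\kappa'$ indexed by $\Delta$ are zero in the columns $\Gamma$. A lex-feasible basis $B'\subseteq\Delta$ is therefore lex-optimal for (8) exactly when the rows $\Delta\setminus B'$ of $[\kappa'v\ \ \kappa']$ are lex-positive.

**Theorem 7** *Let Assumption 2 hold, let $R_B$ be full-dimensional and let $F$ be as above.*

*(a) If (8) has a lex-optimal basis $B'$, then $R_{B'}$ is full-dimensional, $F=Q_B\cap Q_{B'}$ is a facet of both polyhedra, and $\alpha_{B'}\ne0$. No third full-dimensional region contains $F$ in its closure.*

*(b) Otherwise (8) is unbounded and $g\ge0$ on $\Theta$, so that $F$ lies on the boundary of $\Theta$.*

**PROOF.** (a) The vector $s(\theta)-g(\theta)\alpha$ vanishes on $\Delta\supseteq B'$, and so it is fixed by $\kappa'$. Since $s'=\kappa's$ by (2), we obtain

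$$s'(\theta)=s(\theta)+g(\theta)(\kappa'\alpha-\alpha)\qquad\text{for all }\theta.\tag{9}$$

Restricting (9) to $\Delta$, and then applying its linear part to $-a$, gives

$$s'_\Delta(\theta)=g(\theta)\,(\kappa'\alpha)_\Delta,\qquad(\kappa'v)_\Delta=-\|a\|^2(\kappa'\alpha)_\Delta.\tag{10}$$

Whenever $g(\theta)<0$, the first of these vectors is a positive multiple of the second. The rows $\Delta\setminus B'$ of $[s'(\theta)\ \ \kappa']$ are thus lex-positive on the whole halfspace $g<0$.

For the rows $\Gamma$, take $\theta_0$ in the relative interior of $F$. If $s_i(\theta_0)=0$, then $s_i$, being non-negative on $F$, vanishes on its affine hull $\{g=0\}$ and is a multiple of $g$. The multiple is non-negative, because $s_i\ge0$ on $Q_B$ and $g$ is positive somewhere in $Q_B$. Hence $i\in\Delta$. Together with (9), this shows that $s'_\Gamma(\theta_0)=s_\Gamma(\theta_0)>0$.

Both $s_\Gamma$ and $s'_\Gamma$ remain positive in an open ball about $\theta_0$. The half of this ball where $g<0$ lies in $R_{B'}$, which is therefore full-dimensional. The other half lies in $Q_B$ by (7). Since regions are convex and disjoint, no third full-dimensional region has $\theta_0$ in its closure.

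Finally, optimality of $B'$ and (10) give $(\kappa'\alpha)_f\le0$, whereas $\alpha_f=1$. Thus $\kappa'\alpha\ne\alpha$, and $\alpha_{B'}\ne0$ by (2). Equations (6) and (7) now give

$$Q_B\cap Q_{B'}=\{\theta\in Q_B\mid g(\theta)\alpha_{B'}=0\}=F.$$

This set is a face of $Q_{B'}$ of dimension $d-1$, and hence a facet.

(b) Lemma 5 gives a vector $r\ge0$ with $Ar=0$, $r_\Gamma=0$ and $v^Tr<0$, so (8) is unbounded for small $\delta$. By (2) and (7),

$$(c+E\theta)^Tr=s(\theta)^Tr=g(\theta)\,\alpha^Tr\qquad\text{for all }\theta.$$

Applying the linear part to $-a$ gives $v^Tr=-\|a\|^2\alpha^Tr$, so that $\alpha^Tr>0$. It follows from (5) that $g\ge0$ on $\Theta$. $\square$

**Remark 8** *The cost printed in [6, equation (16)] is $+Ea+\delta$. The proof there is intended to leave $R_B$, but the vector $a$ points into it. With that sign, (10) for $B'=B$ shows that $B$ itself is always the lex-optimal basis. The sign in (8) is therefore necessary.*

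**Corollary 9** *In the setting of Theorem 7, suppose that $\Delta=B\cup\{f\}$. If $\beta A_{\bullet f}\le0$, then $F$ lies on the boundary of $\Theta$. Otherwise $B'$ is obtained from $B$ by one lexicographic pivot in which $f$ enters.*

**PROOF.** The feasible points of (8) are the non-negative vectors $x+\tau r$ with $\tau\ge0$, where $r=\kappa_{f\bullet}^T$. The cost falls as $\tau$ grows, because $v^Tr=-\|a\|^2$. If $r_B=-\beta A_{\bullet f}\ge0$, then (8) is unbounded. Otherwise the optimum is at the largest feasible $\tau$. This is found by the ratio test for $b+\epsilon$, which for small $\epsilon$ is the lexicographic ratio test. $\square$

### 4.2 Enumeration of the Regions

The nodes of the *solution graph* are the bases whose regions are full-dimensional. Two nodes $B$ and $B'$ are joined if $Q_B\cap Q_{B'}$ is a facet of both polyhedra. At least one node exists, since finitely many regions cover the full-dimensional convex set $\Theta$.

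**Theorem 10** *Under Assumption 2, the polyhedra $Q_B$ of the nodes cover $\Theta$ and the solution graph is connected. Every node can be reached from every other by repeatedly solving (8).*

**PROOF.** Fix $\theta\in\Theta$ and start at any node $B$. If $\theta\notin Q_B$, then $g(\theta)<0$ for some facet-defining function $g=s_f$. This excludes case (b) of Theorem 7, and so (8) returns an adjacent node $B'\subseteq\Delta$ with $\alpha_{B'}\ne0$. By (4), (7) and $x'_{B'}>0$,

$$(c+E\theta)^T(x'-x)=s(\theta)^Tx'=g(\theta)\,\alpha^Tx'<0.$$

Repeating this step never revisits a node, and so it ends at a node $B''$ with $\theta\in Q_{B''}$. This proves the covering claim.

To reach a given node $B^*$, choose $\theta$ in the interior of $R_{B^*}$. The region $R_{B''}$ has $\theta$ in its closure, so it meets $R_{B^*}$, and $B''=B^*$ by Theorem 6(a). $\square$

## 5 A Degenerate Example

Take $A=[1\ \ 1\ \ 1]$, $b=0$, $c=0$ and $E=[0\ \ 1\ \ 2]^T$. Then $\Theta=\mathbb R$, and every dual feasible point of the unperturbed problem is optimal. All three bases are lex-feasible.

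| $B$ | $s(\theta)$ | $Q_B$ | $R_B$ |
|---|---|---|---|
| $\{1\}$ | $(0,\theta,2\theta)$ | $[0,\infty)$ | $(0,\infty)$ |
| $\{2\}$ | $(-\theta,0,\theta)$ | $\{0\}$ | $\emptyset$ |
| $\{3\}$ | $(-2\theta,-\theta,0)$ | $(-\infty,0]$ | $(-\infty,0]$ |

The selected dual solution is the continuous function $\lambda^*(\theta)=\min\{0,2\theta\}$. The basis $\{2\}$ shows that the non-emptiness condition in Theorem 6(b), which is absent from [6, Lemma 15], cannot be dropped.

Now start from $B=\{1\}$ with $f=2$, so that $g(\theta)=\theta$, $\alpha=(0,1,2)$ and $\Gamma=\emptyset$. Program (8) maximises $z_2+2z_3$ over a simplex and returns the true neighbour $B'=\{3\}$. Identity (9) reads $s'(\theta)=s(\theta)-2\theta\,(1,1,1)$, in agreement with the table. With the opposite sign in the cost, the program returns $\{1\}$ again.
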